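# A Cube-Root Law for DNSAM: Theory and Insights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monzio Compagnoni et al. (2023) introduced DNSAM as a proxy for Sharpness-Aware Minimization (SAM). It divides the stochastic ascent direction by the norm of the full gradient. We ask what it does after reaching the minima, where that norm is small. We show that it behaves like Random SAM with a radius that tunes itself. With learning rate $\eta$ and nominal radius $\rho=\eta^\beta$, the effective radius settles at order $\rho^{1/3}$ when $\beta<3/4$. DNSAM then descends the trace of the Hessian along a manifold of minima in order $\eta^{-1}\rho^{-2/3}$ steps. For $3/4\le\beta<1$ it takes order $\rho^{-2}$ steps. We identify the limit flow in each regime and prove that SGD, USAM and SAM stay at rest on these horizons. The cause is a singular drift that is absent from the known SDE of DNSAM and vanishes on every quadratic loss.

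## 1 Introduction

Consider minimizing a loss $f:\mathbb R^d\to\mathbb R$, and write

$$g=\nabla f,\qquad H=\nabla^2f,\qquad S=\operatorname{tr}H,\qquad v=\tfrac12\nabla S .$$

At step $k$, every gradient evaluation is corrupted by the same vector $\sigma W_k$, where the $W_k\sim\mathcal N(0,I_d)$ are independent. With $g_k=g(x_k)$, SAM and its variants take the form

$$x_{k+1}=x_k-\eta\Big[g\Big(x_k+\rho\,\frac{g_k+\sigma W_k}{D_k}\Big)+\sigma W_k\Big].\tag{1}$$

SAM (Foret et al., 2021) has $D_k=|g_k+\sigma W_k|$. USAM (Andriushchenko & Flammarion, 2022) has $D_k=1$. DNSAM has $D_k=|g_k|$. The convention at $D_k=0$ will not matter, and $\rho=0$ gives SGD.

Monzio Compagnoni et al. (2023), hereafter [MC], model DNSAM by

$$dX_t=-\nabla\big(f+\rho|g|\big)(X_t)\,dt+\sigma\sqrt\eta\,\Big(I_d+\rho\frac{H(X_t)}{|g(X_t)|}\Big)dw_t ,\tag{2}$$

where $w$ is a Brownian motion. From this model and an analysis of quadratics, they conclude that DNSAM represents SAM better than USAM does.

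However, the random part of the DNSAM perturbation has radius

$$r(x)=\rho\sigma/|g(x)|,$$

which grows as training succeeds. **At what radius does DNSAM settle, and which minima does it then move toward?**

The answer comes from a feedback loop. A random perturbation of radius $r$ biases the gradient by $r^2v$, which holds the iterate at $|g|\asymp r^2$. Since also $|g|=\rho\sigma/r$, one expects $r\asymp(\rho\sigma)^{1/3}$. Our results make this precise.

1. **Local model.** We derive the scaling limit of DNSAM at a critical point. It changes type at $\rho=\eta^{3/4}$.
2. **Fast sharpness reduction.** For every $0<\beta<1$, DNSAM follows a time-changed gradient flow of $S$ on a manifold of minima. Its speed is of larger order than $\rho$, whereas the drift correction in (2) is $O(\rho)$.
3. **Accuracy of (2).** At $\rho=\sqrt\eta$, its weak order, uniformly in the starting point, is at most $1/3$.
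4. **Saddles.** The same drift expels DNSAM from the region around a saddle that is attracting in the quadratic model.

## 2 Related Work

**SDE approximations of SAM.** The closest work is [MC], which uses the framework of Li et al. (2017). The thesis of Monzio Compagnoni (2026) revisits DNSAM and again describes its saddle escape through spikes of volatility. Luo et al. (2025) track $\eta$ and $\rho$ separately for several SAM variants. Their perturbations all have size $O(\rho)$, so the feedback above does not arise.

**Dynamics near a manifold of minima.** Li et al. (2022), building on Katzenberger (1991), describe SGD near such a manifold over $\eta^{-2}$ steps. Bartlett et al. (2023) and Wen et al. (2023) identify the drift of SAM toward flat minima. In the latter work it takes $1/(\eta\rho^2)$ steps. Dai et al. (2023) study the role of normalization in this drift. We use the geometric setting of these papers, and the averaging method of Kurtz (1992).

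**Random perturbations.** It is well known that Gaussian perturbations of radius $r$ add $\frac{r^2}2S$ to the loss. See Orvieto et al. (2023) and the treatment of Random SAM in [MC, Appendix B]. Ahn et al. (2024) use this effect to find flat minima, and Shalova et al. (2024) derive the limit flow. In these works the radius is prescribed, whereas here the dynamics must determine it. To our knowledge, the resulting exponents, speeds and threshold are new.

## 3 Formal Statements & Insights: The Local Model

**Assumption 3.1.** The loss is $C^4$, and its derivatives up to order four grow at most polynomially. The numbers $\sigma>0$ and $\beta\in(0,1)$ are fixed, $\rho=\eta^\beta$, and $\eta\to0$.

This assumption holds throughout.

### 3.1 The missing drift

**Lemma 3.2.** *Let $K$ be compact, $x_k\in K$ and $r_k=r(x_k)\le1$. Then DNSAM satisfies*

$$x_{k+1}=x_k-\eta\,(g_k+p_k+\sigma W_k+M_k),\qquad p_k=r_k^2\,v(x_k)+O(\rho+r_k^3).$$

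*Given $x_k$, the vector $p_k$ is deterministic, and $M_k$ is centered with $\|M_k\|_{L^n}\le C_nr_k$ for all $n$. The constants depend only on $f$, $K$ and $n$.*

Away from critical points, $r^2v=\rho^2\sigma^2v/|g|^2$ is $O(\rho^2)$, and (2) rightly omits it. It becomes as large as the gradient when $|g|$ reaches

$$\varepsilon=(\rho\sigma)^{2/3}.$$

This scale competes with the fluctuation scale $\sigma\sqrt\eta$ of SGD. We therefore define a length $\ell$, constants $A,B$ and a number of steps $N$ as follows.

| Regime | $\ell$ | $(A,B)$ | $N=\ell^2/(\eta\varepsilon^3)$ |
|---|---|---|---|
| $0<\beta<3/4$ | $\varepsilon$ | $(1,0)$ | $\eta^{-1}(\rho\sigma)^{-2/3}$ |
| $\beta=3/4$ | $\sigma\sqrt\eta$ | $(1/\sigma,1)$ | $\rho^{-2}$ |
| $3/4<\beta<1$ | $\sigma\sqrt\eta$ | $(0,1)$ | $\rho^{-2}$ |

**Theorem 3.3 (Local model).** *Let $x^*$ be a critical point, and evaluate $H$ and $v$ there. Start DNSAM at $x^*+\ell\xi_0$ with $H\xi_0\neq0$, and let*

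$$d\xi_t=-\Big(H\xi_t+\frac{A\,v}{|H\xi_t|^2}\Big)dt+B\,dw_t .$$

*If almost surely $H\xi_t$ does not reach zero on $[0,T]$, then $(x_{\lfloor t/\eta\rfloor}-x^*)/\ell$ converges in law to $\xi_t$, uniformly on $[0,T]$. The condition always holds when $B=1$ and $\operatorname{rank}H\ge3$.*

The rescaled gradient $Y=H\xi$ solves

$$dY_t=-H\Big(Y_t+\frac{A\,v}{|Y_t|^2}\Big)dt+BH\,dw_t .\tag{3}$$

### 3.2 Comparison: DNSAM vs its known SDE

**Corollary 3.4.** *Let $\rho=\sqrt\eta$, and suppose $f$ has a critical point with $H\ne0$ and $v\neq0$. There are $\varphi\in C_c^\infty$, constants $T,c>0$ and starting points $x_0=X_0$, depending on $\eta$, such that DNSAM and (2) satisfy*

$$|\mathbb E\varphi(x_k)-\mathbb E\varphi(X_{k\eta})|\ge c\,\eta^{1/3},\qquad k=\lfloor T/\eta\rfloor,$$

*for all small $\eta$.*

**Remark 3.5.** Theorem 3.4 of [MC] asserts weak order one for test functions of polynomial growth. In that generality it fails even from a fixed $x_0\ne0$. For $f=|x|^2/2$,

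$$x_{k+1}=x_k-\eta(1+\rho/|x_k|)(x_k+\sigma W_k).$$

Thus $x_1$ is a nondegenerate Gaussian and $\mathbb E[|x_2|^n\mid x_1]\ge c|x_1|^{-n}$, so $\mathbb E|x_2|^n=\infty$ for $n\ge d$. Any continuous solution of (2) has finite moments, because its coefficients grow linearly outside the unit ball. For this reason our limits are in probability or in law.

## 4 Behavior Near Minima and Saddles - Theory

### 4.1 Manifolds of minima

Let $\Gamma$ be an embedded $C^3$ manifold of local minima, of codimension $q$, with $\operatorname{rank}H=q$ on $\Gamma$. At $z\in\Gamma$, let $P(z)$ be the tangent projection, $E_z=\operatorname{range}H(z)$ the normal space, and $v^\perp=(I-P)v$.

Fix a non-critical point $x_0$ whose gradient flow $\bar x(t)$ converges to some $z_0\in\Gamma$. The direction of $g(\bar x(t))$ then converges to a unit eigenvector $e_0\in E_{z_0}$ of $H(z_0)$, as shown in Appendix B.

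**Assumption 4.1.** If $\beta<3/4$, then $v^\perp\ne0$ on $\Gamma$, and $v^\perp(z_0)$ is not a positive multiple of $e_0$. If $\beta\ge3/4$, then $q\ge49$.

One may replace $\Gamma$ by an open subset. The condition involving $e_0$ is automatic when $v^\perp(z_0)$ is not an eigenvector of $H(z_0)$.

We will show that (3), with coefficients frozen at $z$, has a unique stationary law $\nu_z$ on $E_z\setminus\{0\}$. For $\beta<3/4$ it is the point mass at $y^*=-v^\perp/|v^\perp|^{2/3}$. For $\beta>3/4$ it is $\mathcal N(0,H/2)$. Define $\kappa(z)=\int|y|^{-2}\,\nu_z(dy)$, so that

$$\kappa=|v^\perp|^{-2/3}\quad(\beta<\tfrac34),\qquad \kappa=\int_0^\infty\det(I+sH)^{-1/2}\,ds\quad(\beta>\tfrac34).$$

**Theorem 4.2 (Main result).** *Under Assumption 4.1, let $z:[0,T]\to\Gamma$ solve*

$$\dot z=-\kappa(z)P(z)v(z)=-\tfrac12\kappa(z)\,\nabla_\Gamma\operatorname{tr}\nabla^2f(z),\qquad z(0)=z_0 .\tag{4}$$

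*For every $\tau_0>0$, the following limits hold in probability, uniformly in $\tau\in[\tau_0,T]$.*

1. *DNSAM started at $x_0$ satisfies $x_{\lfloor\tau N\rfloor}\to z(\tau)$.*
2. *If $\beta<3/4$, then $g_{\lfloor\tau N\rfloor}/\varepsilon\to y^*(z(\tau))$. In particular, the radius obeys the cube-root law*
$$r_{\lfloor\tau N\rfloor}=(1+o(1))\Big(\frac{\rho\sigma}{|v^\perp(z(\tau))|}\Big)^{1/3}.$$
3. *SGD, USAM and SAM, with the same $x_0$ and hyperparameters, satisfy $x_{\lfloor\tau N\rfloor}\to z_0$.*

At the scaling $\rho=\sqrt\eta$ of [MC], if $\nabla_\Gamma S(z_0)\ne0$, DNSAM lowers the sharpness by a constant amount in order $\eta^{-4/3}$ steps. SAM has not yet moved at that point, so DNSAM cannot serve as its proxy along the minima.

For $\beta<3/4$, the tangential gradient of the sharpness gives the direction of motion, and its normal gradient sets the radius. For $\beta>3/4$, the limiting displacement per step depends on neither $\eta$ nor $\sigma$. In all regimes the proof shows that $r_k\to0$, so the effect is unrelated to the large jumps of Remark 3.5.

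### 4.2 Saddles

At a quadratic saddle, Observation 4.4 of [MC] describes the region $|H(x-x^*)|<\rho|\lambda_*|$ as attracting, apart from a repelling core. Here $\lambda_*$ is the negative eigenvalue closest to zero. A cubic term changes this.

**Proposition 4.3.** *Let $\rho=\sqrt\eta$, and let $x^*$ be a nondegenerate critical point. Suppose $e\cdot v(x^*)>0$ for a unit eigenvector $e$ of $H(x^*)$ with negative eigenvalue. There are $c_0,C$, depending only on $f$, $x^*$ and $e$, with the following property.*

*Fix $R>0$, and start DNSAM at $x^*+\rho\xi_0$ with $e\cdot\xi_0\le-c_0\sigma$. With probability tending to one, for every $s\in[\rho|\xi_0|,R\varepsilon]$, it leaves the ball of radius $s$ about $x^*$ within $Cs^3/(\eta\rho^2\sigma^2)$ steps.*

For small $\sigma$, these starting points fill almost half of the region above. DNSAM leaves it in $O(\eta^{-1/2})$ steps, a vanishing time for (2). All saddles tested in [MC] are centers of symmetry of the loss, so $v=0$ there and this effect is absent.

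## 5 Example: The Linear Autoencoder

Let $f(V_1,V_2)=\frac12\|V_2V_1-I\|_F^2$ on pairs of $n\times n$ matrices. The experiments of [MC] use this model with $n=20$. Its global minima form the manifold $\Gamma=\{V_2=V_1^{-1}\}$, with $q=n^2$. Moreover,

$$S=n\big(\|V_1\|_F^2+\|V_2\|_F^2\big),\qquad v=n\,(V_1,V_2).$$

Let $J$ be the differential of the product $V_2V_1$, and let $G=V_1^\top V_1$. On $\Gamma$ we have $H=J^\top J$, $Jv=2nI$ and $JJ^\top R=G^{-1}R+RG$. Hence

$$|v^\perp|^2=4n^2\operatorname{tr}\big[(G+G^{-1})^{-1}\big]>0,$$

and $v^\perp$ is an eigenvector only if $G+G^{-1}$ is a multiple of $I$. If this is not the case at $z_0$, and $n\ge7$, Theorem 4.2 applies for every $\beta\in(0,1)$.

The imbalance $\Delta=V_1V_1^\top-V_2^\top V_2$ has zero derivative in normal directions, so (4) gives $\dot\Delta=-2n\kappa\Delta$. The flow stays in a compact sublevel set of $S$, so $\Delta$ decays exponentially. DNSAM therefore approaches the orthogonal factorizations, which are the flattest minima. On the same horizon, SAM keeps its imbalance.

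## 6 Discussion

### 6.1 Future Work

At $\beta=1$, the horizon $N$ equals the horizon $\eta^{-2}$ on which SGD itself moves, so we expect a combined diffusion limit. The behavior at zeros of $v^\perp$ for $\beta<3/4$ is also open.

### 6.2 Limitations

The results are asymptotic and assume additive isotropic Gaussian noise. We have run no experiments, and the bound $q\ge49$ is not optimized. The approach direction excluded by Assumption 4.1 leads into the singularity of (3). In codimension one, this excludes one side of $\Gamma$. Our comparisons are at equal $\rho$, and we do not claim that DNSAM beats SAM run with a larger radius.

### 6.3 Conclusion

Near minima, DNSAM is governed by a feedback between its normalization and the third derivative of the loss. The feedback enlarges its radius and produces a bias toward flat minima that neither quadratic models nor first-order expansions in $\rho$ can detect.

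## Appendix A. Theoretical Framework

Constants $c,C$ are independent of $\eta$, and estimates hold for small $\eta$.

**Proof of Lemma 3.2.** The gradient is evaluated at $x+\rho g/|g|+rW$. Dropping the middle term changes it by $O(\rho)$ in every $L^n$. Taylor's formula gives, in every $L^n$,

$$g(x+rW)=g+rHW+\tfrac{r^2}2\nabla^3f[W,W]+O(r^3),$$

and $\mathbb E\nabla^3f[W,W]=2v$. This determines $p_k$. Dropping $rW$ instead leaves a deterministic vector and costs $O(r)$, which bounds the centered part $M_k$. ∎

### A.1 Control of the noise

Write $x(t)=x_{\lfloor t/\eta\rfloor}$, define $g(t)$ and $p(t)$ likewise, and put $y=g/\ell$. Fix $0<\delta<\min(\frac1{12},1-\beta)$, with $\delta<\frac12-\frac{2\beta}3$ as well if $\beta<3/4$. Set

$$\theta=\eta^{1/2-\delta},\qquad L=\log^2(1/\eta),\qquad \bar r=\begin{cases}1,&\beta<3/4,\\ \eta^{\beta-7/12},&\beta\ge3/4.\end{cases}$$

We always have $\rho L=o(\ell)$. If $\beta<3/4$, then $\theta L^2=o(\ell)$. If $\beta\ge3/4$, then $\bar r\le\eta^{1/6}$, and $r\le\bar r$ means $|y|\ge\eta^{1/12}$.

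Let $K$ be a large closed ball. Let $\zeta$ be the first time at which $x\notin K$ or $r>\bar r$, and put $M_k=0$ from then on. Let $\mathcal G$ be the event that, for all $j<k\le\eta^{-3}$,

$$\Big|\sum_{j\le i<k}W_i\Big|\le\eta^{-\delta}\sqrt{k-j},\qquad\Big|\sum_{j\le i<k}M_i\Big|\le\bar r\,\eta^{-\delta}\sqrt{k-j}.$$

Burkholder's inequality and a union bound give $\mathbb P(\mathcal G^c)=O(\eta^n)$ for every $n$. Pathwise estimates below are made on $\mathcal G$.

With $w(t)=-\sqrt\eta\sum_{k<\lfloor t/\eta\rfloor}W_k$, we have for $t\le\zeta$

$$x(t)=x_0-\int_0^t(g+p)\,ds+\sigma\sqrt\eta\,w(t)+m(t),\tag{5}$$

where $m$ collects the $M_k$ and an $O(\eta)$ rounding error. On a unit time interval, $\sqrt\eta\,w$ oscillates by $O(\theta)$ and $m$ by $O(\bar r\theta+\eta)=o(\ell)$. A single step has length $O(\eta^{1-\delta})$.

### A.2 Formal derivation of the local model

**Lemma A.1.** *Fix $R,T$. Take any sequence $\eta\to0$, outcomes in $\mathcal G$ and times $s\le\eta^{-2}-T$ with $x(s)\to x^*$. Put $\xi(t)=(x(s+t)-x(s))/\ell$. Uniformly for $t\le T$, until $\zeta$ or until $y$ leaves $\{R^{-1}\le|y|\le R\}$,*

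$$\xi(t)=-\int_s^{s+t}\Big(y+\frac{A\,v(x^*)}{|y|^2}\Big)+B\big(w(s+t)-w(s)\big)+o(1),$$

$$y(s+t)=y(s)+H(x^*)\xi(t)+o(1).$$

*Proof.* In the annulus, $r^2/\ell=(A+o(1))/|y|^2$ and $\rho+r^3=o(\ell)$. The displacement is $O(\ell+\theta)$, whose square is $o(\ell)$. Divide (5) by $\ell$ and expand $g$ to first order. ∎

**Proof of Theorem 3.3.** Realize $w$ by sampling one Brownian motion. The drift is Lipschitz where $|H\xi|\ge R^{-1}$, and $r\le\bar r$ in the annulus. Lemma A.1 and Gronwall's inequality give convergence in probability up to the exit from any annulus. Now let $R\to\infty$.

Suppose $B=1$ and $q=\operatorname{rank}H\ge3$. The drift of (3) grows linearly for $|Y|\ge1$, so $Y$ cannot escape to infinity in finite time. Choose a subspace

$$F\subset\operatorname{range}H,\qquad \dim F=q-1,\qquad F\perp Hv,\tag{6}$$

with projection $P_F$. This projection removes the singular term: $d(P_FY)=P_FH(dw-Y\,dt)$. Until $|Y|=R$, Girsanov's theorem makes $P_FY$ a nondegenerate Brownian motion in $F$ under an equivalent measure. Since $\dim F\ge2$, it does not hit zero at a positive time. Hence neither does $Y$. ∎

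**Proof of Corollary 3.4.** Take $x_0=x^*+\varepsilon\xi_0$ with $H\xi_0\neq0$. Let $\varphi(x)=v(x^*)\cdot(x-x^*)$ near $x^*$, and let $T$ be small. By Lemma A.1, $\varphi(x(T))/\varepsilon\to v\cdot\xi_T$ uniformly on $\mathcal G$.

While $|g|\asymp\varepsilon$, equation (2) has drift $-g+O(\rho)$ and diffusion coefficient $O(\sqrt\eta)$. The same argument with $A=0$ gives $\varphi(X_{k\eta})/\varepsilon\to v\cdot e^{-HT}\xi_0$, outside an event of probability $O(\eta)$. The two limits differ by $-T|v|^2/|H\xi_0|^2+O(T^2)\ne0$. Since $\varphi$ is bounded and $\varepsilon\asymp\eta^{1/3}$, the claim follows. ∎

**Proof of Proposition 4.3.** Let $h=-e\cdot(x-x^*)$, so that $h(0)\ge c_0\rho\sigma$. Near $x^*$ we have $|g|\asymp|x-x^*|\ge h$. While $h\ge c_0\rho\sigma/2$, it follows that $r\le C/c_0$. For large $c_0$, Lemma 3.2 then gives $e\cdot p\ge cr^2-C\rho$.

In the ball of radius $s$ we also have $r^2\ge c\varepsilon^3/s^2$. The eigenvalue is negative and $h>0$, so $e\cdot g\ge-Cs^2$. Since $\varepsilon^3/s^2\ge\varepsilon/R^2\gg\rho+s^2$, we obtain $e\cdot(g+p)\ge u:=c\varepsilon^3/s^2$. By (5),

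$$h(t)\ge h(0)+ut-C\theta\sqrt{t+\eta}\ \ge\ h(0)+\tfrac12ut-C\theta^2/u-C\theta\sqrt\eta .$$

The last two terms are $o(\rho)$ because $\delta<1/12$. So the condition on $h$ persists, and the ball is left by time $2s/u$. ∎

## Appendix B. Convergence Analysis: Manifolds of Minima

Let $\pi$ be the nearest-point projection onto $\Gamma$. Near a compact part of $\Gamma$, it is $C^2$ and $g(x)=H(\pi x)(x-\pi x)+O(|x-\pi x|^2)$. Consequently,

$$|g|\asymp|x-\pi x|,\quad P(\pi x)g=O(|g|^2),\quad D\pi=P(\pi x)+O(|g|),\quad g\cdot Hg\ge c|g|^2.\tag{7}$$

Let $U$ be a compact neighborhood of $z([0,T])$, so thin that gradient flow from $U$ stays in this region for unit time. There, gradient flow contracts $|g|$ at rate $c$. From time $L$ on, we let $\zeta$ also stop the process when it leaves $U$. Write $\hat z_k=\pi(x_k)$.

By (7), $\bar x(t)\to z_0$ exponentially fast. We use Levinson's theorem (Eastham, 1989, Chapter 1). It says that if $Q$ is a constant symmetric matrix and $R(t)$ is integrable, every nonzero solution of $\dot u=-(Q+R(t))u$ equals $e^{-\lambda t}(u_\infty+o(1))$ for an eigenpair $(\lambda,u_\infty)$ of $Q$. Applied to $\bar g=g(\bar x)$, it gives

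$$\bar g(t)=b\,e^{-\lambda t}(e_0+o(1)),\qquad b>0,\tag{8}$$

where $\lambda>0$ because $\bar g\to0$.

**Lemma B.1.** *If $t\le L\wedge\zeta$ and $\int_0^t|p|\le L^{-2}$, then $|x(t)-\bar x(t)|\le C\big(\int_0^t|p|+\theta L^2\big)$.*

*Proof.* Let $\Delta=x-\sigma\sqrt\eta\,w-m-\bar x$. Since $H(z_0)\succeq0$ and $H$ is locally Lipschitz, (5) gives

$$\tfrac d{dt}|\Delta|\le C\big(|\bar x-z_0|+|\Delta|\big)|\Delta|+|p|+C\theta L .$$

While $|\Delta|\le1/L$, the Gronwall factor is bounded. The resulting estimate is $o(1/L)$, so this condition persists. ∎

**Lemma B.2.** *Suppose that $x(L)\to z_0$, and that on $[L,\zeta\wedge T\eta N)$ we have $|g|\le C(\ell+\theta L^2)$ and $r=o(1)$. Then, uniformly for $L/\eta\le k\le TN\wedge\zeta/\eta$,*

$$\hat z_k=z_0-\frac1N\sum_{L/\eta\le j<k}\frac{(Pv)(\hat z_j)+o(1)}{|y_j|^2}+o_{\mathbb P}(1).\tag{9}$$

*Proof.* Taylor's formula, Lemma 3.2 and (7) give

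$$\hat z_{k+1}-\hat z_k=-\eta r_k^2\big[(Pv)(\hat z_k)+O(r_k+|g_k|)\big]-\eta D\pi(x_k)(\sigma W_k+M_k)+\eta\,O(|g_k|^2+\rho+\theta^2).$$

Here $\eta r_k^2=1/(N|y_k|^2)$. The martingale has total variance $O(\eta^2N)=o(1)$, so Doob's inequality controls it. Finally, $\eta N(\ell^2+\theta^2L^4+\rho)\to0$, because $\eta N=1/\varepsilon$ for $\beta<3/4$ and $\eta N=\eta^{1-2\beta}$ otherwise. ∎

### B.1 Proof of Theorem 4.2, parts 1 and 2, for $\beta<3/4$

**Step 1: The frozen equation contracts.** On $E_z$, equation (3) reads

$$\dot Y=-H\,\frac{|Y|^2Y-|y^*|^2y^*}{|Y|^2}.$$

For all vectors $a,b$,

$$(a-b)\cdot(|a|^2a-|b|^2b)=\tfrac12(|a|^2+|b|^2)|a-b|^2+\tfrac12(|a|^2-|b|^2)^2 .$$

Therefore $Q=(Y-y^*)^\top H^+(Y-y^*)$, with $H^+$ the pseudoinverse, satisfies $\dot Q\le-|Y-y^*|^2$. Until $Y$ hits zero,

$$|Y(t)-y^*|\le C_0e^{-ct}|Y(0)-y^*|,\tag{10}$$

uniformly for $z\in\Gamma\cap U$.

**Step 2: The approach misses the singularity.** Fix a large $R$. By (8), we can choose $t_R\asymp\log(1/\eta)$ with $|\bar g(t_R)|=R\varepsilon$, and then $|\bar g(t)|\ge cR\varepsilon e^{\lambda(t_R-t)}$ for $t\le t_R$. As long as $|g|\ge|\bar g|/2$,

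$$|p(t)|\le C\varepsilon R^{-2}e^{-2\lambda(t_R-t)}+C\rho .$$

Lemma B.1 gives $|x-\bar x|\le C\varepsilon R^{-2}+o(\varepsilon)$, with $C$ independent of $R$. For large $R$, this preserves $|g|\ge|\bar g|/2$ up to $t_R$. Hence $x(t_R)\to z_0$. Every limit point $Y(0)$ of $y(t_R)$ lies in $E_{z_0}$ and satisfies $|Y(0)-Re_0|\le CR^{-2}$.

There is a unit eigenvector $e$ of $H(z_0)$, with eigenvalue $\mu>0$, such that $e\cdot e_0\le0<e\cdot v$. Indeed, if $v^\perp$ is a negative multiple of $e_0$, take $e=-e_0$. Otherwise, complete $e_0$ to an orthonormal eigenbasis of $E_{z_0}$. By Assumption 4.1, one of the other basis vectors works, up to sign.

The coordinate $h=e\cdot Y$ satisfies

$$\dot h=-\mu h-\mu\,\frac{e\cdot v}{|Y|^2},\qquad h(0)\le CR^{-2}.$$

So $h\le CR^{-2}$ at all times, and once negative, $h$ cannot reach zero in finite time. To reach the origin, $Y$ must cross $\{1\le|Y|\le2\}$, which takes a time bounded below independently of $R$. During the crossing, $\dot h\le-\mu\,e\cdot v/4$ whenever $h\ge0$. For large $R$ this makes $h$ negative. Hence $Y$ never vanishes.

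**Step 3: The iterates track $y^*$.** Put $D(t)=|y(t)-y^*(\pi x(t))|$. Fix $\alpha>0$ with $(C_0+1)\alpha<\frac12\min_U|y^*\circ\pi|$. Apply Lemma A.1 and Gronwall's inequality along subsequences. By Step 2 and (10), there is a fixed $T_0$ with $D(t_R+T_0)\le\alpha$ for all small $\eta$.

Choose $T_1$ with $C_0e^{-cT_1}\le\frac12$. We claim that for small $\eta$, if $x(s)\in U$ and $D(s)\le\alpha$, then, up to exit from $U$,

$$D\le(C_0+1)\alpha\ \text{ on }[s,s+T_1],\qquad D(s+T_1)\le\alpha .$$

Otherwise, take counterexamples along which $x(s)\to z'\in\Gamma$ and $y(s)\to Y(0)\in E_{z'}$. By (10), the frozen solution avoids zero and satisfies both bounds strictly. By Lemma A.1, $y(s+\cdot)$ converges to it uniformly, a contradiction.

Iterate the claim. Since $\alpha$ is arbitrary, $D\to0$ uniformly on $[L,\zeta\wedge T\eta N]$. In particular $r\to0$. Between $t_R$ and $L$ the iterate moves by $O(\varepsilon L)$, so $x(L)\to z_0$.

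Now (9) holds with $|y_j|^{-2}=\kappa(\hat z_j)+o(1)$. The field $\kappa Pv$ is locally Lipschitz, so Gronwall's inequality gives convergence to (4) up to $\zeta$. The limit lies in the interior of $U$, so $\zeta>T\eta N$ with probability tending to one. ∎

### B.2 Proof of Theorem 4.2, part 1, for $\beta\ge3/4$

Before $\zeta$ we have $|p|\le C\eta^{1/3}$, and $|p|\le C\ell$ whenever $|y|\ge1$. By Lemma B.1, $x-\bar x\to0$ uniformly up to $L\wedge\zeta$. So there is a fixed integer $t_1$ with $x\in U$ on $[t_1,\zeta)$ and $|g|\ge c$ on $[0,t_1+1]$.

**Step 1: The rescaled gradient is tight.** Let $\omega_n$ be one plus the oscillation of $w$ on $[n,n+1]$, for $n\ge t_1$. On a subinterval where $|y|\ge1$, equation (5) keeps $x$ within $C\ell\omega_n$ of gradient flow. Apply this from time $n$, or from the step after the last visit to $\{|y|<1\}$, at which $|y|\le2$. We obtain

$$|y(t)|\le e^{-c(t-n)}|y(n)|+C\omega_n,\qquad t\in[n,n+1].$$

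Iterating gives $|y(t)|\le1+C\sum_{n\le t}e^{-c(t-n)}\omega_n$ for $L\le t\le\zeta$. For such $t$,

$$|g(t)|\le C\theta,\qquad\mathbb E\big[|y(t)|;\ \mathcal G,\ t\le\zeta\big]\le C.\tag{11}$$

**Step 2: It is rarely small.** We claim that for $t\le T\eta N$ and $\eta^{1/12}\le u\le\frac12$,

$$\mathbb P\big(|y(t)|\le u,\ \mathcal G,\ t\le\zeta\big)\le Cu^{(q-1)/2}.\tag{12}$$

We may assume $t\ge t_1+1$. Let $s=t-u$. Outside an event of probability $Ce^{-c/u}$, the oscillation of $w$ on $[s,t]$ is at most one.

In that case, $|y(t)|\le u$ forces $|y|\le C$ on $[s,t]$. To see this, take any time with $|y|\ge1$ and apply Gronwall's inequality backward from the next time with $|y|<1$. In between, the drift in (5) is at most $C\ell|y|$. It follows that $x$ moves by $O(\eta^{1/3})$ on $[s,t]$.

Freeze $H$ and $v$ at $\pi(x(s))$, and choose $F$ as in (6). Then

$$g(t)-g(s)=H\big(x(t)-x(s)\big)+O(\eta^{2/3}),\qquad P_FHp=O(\bar r^2\eta^{1/3}+\rho+\bar r^3)=O(\ell).$$

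Both $\eta^{2/3}/\ell$ and $|m(t)-m(s)|/\ell$ are $O(\eta^{1/6-\delta})=O(u)$. Thus (5) implies

$$\big|P_Fy(s)+P_FH\big(w(t)-w(s)\big)\big|\le Cu .$$

Given the past at time $s$, this vector is Gaussian in dimension $q-1$, with covariance at least $cuI$. The probability is therefore at most $C(u/\sqrt u)^{q-1}$, which proves (12).

For $u=\eta^{1/12}$ and $q\ge49$, the bound is $O(\eta^2)$. Since $\eta^2N\to0$, the stop at $r>\bar r$ has vanishing probability. Also, (12) gives

$$\mathbb E\big[|y(t)|^{-4};\ \mathcal G,\ t<\zeta\big]\le C.\tag{13}$$

**Step 3: The frozen diffusion has a unique stationary law.** Let $\mathcal L_z$ be the generator of (3). By the proof of Theorem 3.3, this diffusion does not explode in $E_z\setminus\{0\}$. It is elliptic with smooth coefficients on a connected domain, so it has at most one stationary law.

We use Echeverría's theorem (Ethier & Kurtz, 1986, Theorem 4.9.17). For such a diffusion, a probability measure $\nu$ on the domain is stationary exactly when

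$$\int\mathcal L_z\phi\,d\nu=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^d\setminus\{0\}).\tag{14}$$

Steps 1 and 2 apply to (3), without error terms and without the lower bound on $u$. Its time-averaged laws are therefore tight in $E_z\setminus\{0\}$, and their limit points satisfy (14). So $\nu_z$ exists, and $\int(|y|+|y|^{-4})\,d\nu_z\le C$ locally uniformly in $z$. Tightness, (14) and uniqueness show that $\nu_z$ and $\kappa(z)>0$ are continuous in $z$.

Equation (4) is thus a positive continuous time change of a locally Lipschitz flow, and its solution is unique.

**Step 4: Averaging.** Let $\tau_\eta=T\wedge\zeta/(\eta N)$, and define

$$\mu^\eta=\frac1N\sum_{L/\eta\le k<\tau_\eta N}\delta_{(k/N,\,y_k)} .$$

By (11) and (13), these random measures are tight on $[0,T]\times(\mathbb R^d\setminus\{0\})$. Extend $\hat z_k$ by $z_0$ before time $L$. By (9), (13) and Cauchy–Schwarz, the stopped paths $\tau\mapsto\hat z_{\lfloor\tau N\rfloor}$ are tight, with continuous limits.

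Take a joint limit $(\hat z,\ \mu_\tau(dy)\,d\tau,\ \tau_*)$. By (7) and (11), $|P(\hat z_k)y_k|\le C\theta^2/\ell\to0$. Hence $\mu_\tau$ is carried by $E_{\hat z(\tau)}$.

Let $\phi$ be as in (14). Steps of $y$ have length $O(\eta^{1/2-\delta})$, and $|W_k||M_k|\le\bar r\eta^{-2\delta}=o(1)$. A second-order expansion therefore gives

$$\phi(y_{k+1})-\phi(y_k)=\eta\,\mathcal L_{\hat z_k}\phi(y_k)+o(\eta)+\chi_k,$$

where $\chi_k$ is a martingale difference of variance $O(\eta)$. Sum over $k\le\tau N$ and divide by $\eta N\to\infty$. In the limit,

$$\int_0^{\tau}\!\!\int\mathcal L_{\hat z(s)}\phi\,d\mu_s\,ds=0\qquad(\tau\le\tau_*).$$

Using a countable dense family of $\phi$, Step 3 gives $\mu_\tau=\nu_{\hat z(\tau)}$ for almost every $\tau$. By (13), $|y|^{-2}$ is uniformly integrable, so (9) passes to the limit and $\hat z$ solves (4). Hence $\hat z=z$ on $[0,\tau_*]$. This curve lies in the interior of $U$, so $\tau_\eta=T$ with probability tending to one. Finally, $|x_k-\hat z_k|\le C\theta$ by (7) and (11). ∎

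### B.3 Proof of Theorem 4.2, part 3

For SGD, USAM and SAM, the update direction on $K$ is $g_k+\sigma W_k$ plus a vector whose $L^n$ norms are all $O(\rho)$. Thus (5) holds with $p=O(\rho)$, and no stop on $r$ is needed.

Lemma B.1 gives $x(L)\to z_0$ and $|g(L)|\le C(\rho L+\theta L^2)$. In $U$, comparison with gradient flow gives $|g(t+s)|\le e^{-cs}|g(t)|+C(\rho+\theta)$ for $s\le1$, so this bound persists. The proof of Lemma B.2 now applies without the term containing $r_k^2$. It yields $\hat z_k=z_0+o_{\mathbb P}(1)$, uniformly for $L/\eta\le k\le TN\wedge\zeta/\eta$. Hence, with probability tending to one, the iterates stay in $U$ up to step $TN$, and $x_{\lfloor\tau N\rfloor}\to z_0$. ∎
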